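\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\roman*)}

\newcommand\A{\mathbb A}
\newcommand\CH{{\mathcal H}}
\newcommand\CW{{\mathcal W}}
\newcommand\scrB{{\mathscr B}}
\newcommand\scrF{{\mathscr F}}
\newcommand\scrH{{\mathscr H}}
\newcommand\scrP{{\mathscr P}}
\newcommand\scrZ{{\mathscr Z}}
\newcommand\dlci{\deg_{\rm lci}}
\DeclareMathOperator{\grad}{grad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{main}[theorem]{Theorem (Main)}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the Erzeugungsgrad bounds]
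{Erzeugungsgrad, uniform pieces and a short proof of the combinatorial bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pardo and Sebasti\'an, extending a theorem of Heintz, proved four bounds on the
Boolean algebra that a finite family of constructible sets generates inside a
constructible set. We derive all four from one decomposition lemma, whose proof is
an induction on the dimension of a few lines. Its only geometric input, beyond
elementary facts on irreducible sets, is B\'ezout's Inequality for closed varieties.
The decomposition also bounds the sum of the $LCI$-degrees of the cells. We then
give the optimal form of the degree bound and recover, in stronger forms, the main
applications to VC-dimension and to correct test sequences.
\end{abstract}

\maketitle

\section{Introduction}

In his work on quantifier elimination over algebraically closed fields, J. Heintz
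\cite{Heintz83} measured a family of constructible sets by the least total degree
of varieties from which it can be built by Boolean operations. He called this number
the \emph{Erzeugungsgrad} and showed that it controls the number of cells of the
family. His degree for constructible sets turned out not to satisfy B\'ezout's
Inequality (cf. \cite{Heintz85}). L. M. Pardo and D. Sebasti\'an introduced the
$LCI$-degree in \cite{PS22} as a remedy, and in \cite{PS25} they used it to extend
Heintz's theorem to cells inside an arbitrary constructible set $C$. Our purpose is
to give a short proof of this extension.

The proof in Section 3 of \cite{PS25}, modelled on Heintz's, starts from the class
of all irreducible components of all intersections $C\cap\bigcap_{i\in S}W_i$ of
closed generators. A minimal choice of $S$ assigns to each new component a parent of
larger dimension, and a recurrence bounds the total degree of the class. The class
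must then be compared with the cells: components of cells are shown to be components
of intersections, and different cells are shown to have different components. These
steps need $C$ to be locally closed, so each estimate comes with its own reduction
to that case.

Other arguments are known for families of hypersurfaces. For $s$ polynomials of
degree at most $\delta$, bounds of the shape $\sum_k\binom sk\delta^k$ are due to
G. Jeronimo and J. Sabia \cite{JS} in affine space, and to S. Basu and L. Parida
\cite[Theorem 1]{BP} on a closed variety. L. R\'onyai, L. Babai and M. K. Ganapathy
\cite{RBG} gave a very short linear algebra bound for the number of zero patterns in
affine space. It counts cells but does not measure their degrees. None of these
statements contains the theorem of \cite{PS25}.

We avoid studying the components of cells or of multiple intersections. It is enough
to cover $C$ by \emph{some} irreducible locally closed subsets, of small total
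degree, that no generator splits. They may overlap, they may be redundant, and they
need not be components of anything. With this freedom the covering is immediate:
remove from an irreducible set all the generators that do not contain it, keep what
remains, and repeat on what was removed. The class of intersections, the assignment
of parents and both comparisons with the cells disappear. Since overlaps are
harmless, a constructible $C$ costs nothing more than an irreducible one.

The tools are classical. Removing a closed subset and repeating is Noetherian
induction. Paying one B\'ezout factor for each drop in dimension is Heintz's idea,
present in \cite{Heintz83}, \cite[Proposition 2.3]{HS}, \cite{PS22} and \cite{PS25}.
Our contribution is the choice of the statement to which they are applied.

Section \ref{basic:sec} fixes the terminology. The complete proof of the main
theorem is in Subsections \ref{prep:subsec} and \ref{bounds:subsec}. Subsection
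\ref{optimal:subsec} and Section \ref{VC:sec} contain complements on which that
proof does not depend.

\subsection{Summary of the manuscript}

Throughout, $K$ is an algebraically closed field of any characteristic and
$\A^n=K^n$ carries the Zariski topology. For a constructible set $C\subseteq\A^n$
and a finite family $\CH$ of constructible subsets of $\A^n$, we write
$\scrB(\CH,C)$ for the Boolean algebra of subsets of $C$ generated by the sets
$H\cap C$, $H\in\CH$. Its elements are the \emph{$\CH$-definable} subsets of $C$.
Its atoms are the non-empty \emph{$\CH$-cells}, and they form a partition
$\scrZ(\CH,C)$ of $C$. We abbreviate $\scrB(\CH):=\scrB(\CH,\A^n)$. The quantities
$\dlci$, $\deg_z$ and $\grad$ are those of \cite{PS25}; see Definitions
\ref{lci:def} and \ref{grad:def}.

\begin{main}[{\bf Combinatorial bounds}]\label{main:thm}
Let $C\subseteq\A^n$ be a non-empty constructible set, let $\CH$ be a finite family
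of constructible subsets of $\A^n$, and put
$$M:=\dlci(C)\,(1+\grad(\CH))^{\dim(C)}.$$
Then:
\begin{enumerate}
\item $\sharp(\scrZ(\CH,C))\le M$.
\item $\deg_z(\scrB(\CH,C))\le M$.
\item $\sharp(X)\le M$ for every finite $X\in\scrB(\CH,C)$.
\item $\sharp(\scrB(\CH,C))\le 2^M$.
\item $\sum_{X\in\scrZ(\CH,C)}\dlci(X)\le M$.
\end{enumerate}
\end{main}

Claims i)--iv) are Theorem 1.1 of \cite{PS25}, and Claim v) is a by-product of our
proof. For $C=\emptyset$ all claims hold trivially with $M=0$.

Proposition \ref{optimal:prop} replaces the power in $M$ by
$\sum_{k\le\dim(C)}\binom{\grad(\CH)}{k}$, which makes Claim ii) optimal. We also
prove the two other results marked as main in \cite{PS25}. Corollary \ref{VC:cor}
gives their bound on the VC-dimension, together with a bound that is linear in the
Krull dimension. Theorem \ref{CTS:thm} gives their density theorem for correct test
sequences, with probability $1$ and length $\dim(\Omega)+1$.

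\section{Basic notions of affine algebraic geometry}\label{basic:sec}

\subsection{Varieties and B\'ezout's Inequality}

A \emph{variety} is a closed subset of $\A^n$. The degree of an irreducible variety
of dimension $d$ is the largest finite number of points in which it meets an affine
subspace of codimension $d$. It is a positive integer, equal to $1$ for affine
subspaces. The degree of an arbitrary variety is the sum of the degrees of all its
irreducible components; in particular $\deg(\emptyset)=0$. We use the following
standard result, on which the proof in \cite{PS25} also rests.

\begin{theorem}[{\bf B\'ezout's Inequality}, {\cite[Theorem 1]{Heintz83}}]
\label{bezout:thm}
Any two varieties $V,W\subseteq\A^n$ satisfy $\deg(V\cap W)\le\deg(V)\deg(W)$.
\end{theorem}

\subsection{Pieces and the degree of a constructible set}

We call \emph{piece} an irreducible locally closed set, that is, a non-empty open
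subset $P$ of an irreducible variety. That variety is the closure $\overline P$, and
$P$ has the dimension and the degree of $\overline P$. A finite piece is a single
point. The \emph{total degree} of a finite family of pieces is the sum of their
degrees. The constructible sets are the finite unions of pieces, and a
\emph{decomposition} of such a set is any finite family of pieces, disjoint or not,
whose union is the set.

\begin{definition}[{\bf $LCI$-degree}]\label{lci:def}
For a constructible set $C$, $\dlci(C)$ is the least total degree of a decomposition
of $C$.
\end{definition}

In \cite{PS22,PS25} decompositions are normalized: the closures are distinct, and
each piece is the largest open subset of its closure contained in $C$. Enlarging the
pieces and discarding repetitions normalizes any decomposition without changing the
set of closures. So this convention affects neither Definition \ref{lci:def} nor
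Definition \ref{grad:def}.

\section{Erzeugungsgrad: decomposing into uniform pieces}

\subsection{Definitions and the decomposition lemma}\label{prep:subsec}

\begin{definition}[{\bf Degrees of a family, Erzeugungsgrad}]\label{grad:def}
Let $\scrF$ be a finite family of constructible subsets of $\A^n$.
\begin{itemize}
\item $\deg_z(\scrF)$ is the total degree of the distinct varieties that occur as an
irreducible component of $\overline X$ for some $X\in\scrF$.
\item Choose a decomposition of least total degree for each $X\in\scrF$, and take
the total degree of the distinct closures of the chosen pieces. The minimum over all
choices is $\deg(\scrF)$.
\item $\grad(\scrF)$ is the minimum of $\deg(\CW)$ over the finite families $\CW$ of
varieties with $\scrF\subseteq\scrB(\CW)$.
\end{itemize}
\end{definition}

A variety is the union of the closures of the pieces in any of its decompositions.
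Passing to these closures, we obtain for every $\CH$ a finite family $\CW$ of
irreducible varieties with
\begin{equation}\label{generators:eqn}
\CH\subseteq\scrB(\CW),\qquad \sum_{W\in\CW}\deg(W)=\grad(\CH).
\end{equation}

We say that a piece is \emph{$\CW$-uniform} if every $W\in\CW$ either contains it or
is disjoint from it.

\begin{lemma}\label{key:lemma}
Let $\CW$ be a finite family of irreducible varieties in $\A^n$ of total degree $R$.
Every piece $P\subseteq\A^n$ of dimension $d$ has a decomposition into $\CW$-uniform
pieces of total degree at most $\deg(P)(1+R)^d$.
\end{lemma}

\begin{proof}
We use induction on $d$. A point is uniform, so let $d\ge1$. Let $Y$ be the union of
those $W\in\CW$ that do not contain $P$. Then $\deg(Y)\le R$, and $P\not\subseteq Y$
because $P$ is irreducible. Hence $P\setminus Y$ is a piece of degree $\deg(P)$, and
it is uniform by the choice of $Y$.

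The rest, $P\cap Y$, is the union of the non-empty sets $P\cap Z$, where $Z$ runs
over the irreducible components of $\overline P\cap Y\subsetneq\overline P$. These
sets are pieces of dimension at most $d-1$, and their total degree is at most
$\deg(P)R$ by B\'ezout's Inequality. Decompose each of them by induction. Together
with $P\setminus Y$, we get uniform pieces of total degree at most
\[
\deg(P)+\deg(P)\,R\,(1+R)^{d-1}\le\deg(P)(1+R)^d.\qedhere
\]
\end{proof}

\subsection{Combinatorial bounds}\label{bounds:subsec}

\begin{proof}[Proof of Theorem \ref{main:thm}]
Take $\CW$ as in \eqref{generators:eqn}, and apply Lemma \ref{key:lemma} to each
piece of a decomposition of $C$ of total degree $\dlci(C)$. This gives a
decomposition $\scrP$ of $C$ into $\CW$-uniform pieces with
$$\sharp(\scrP)\le\sum_{Q\in\scrP}\deg(Q)\le M.$$
For $Q\in\scrP$, the subsets of $\A^n$ that contain $Q$ or are disjoint from $Q$
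form a Boolean algebra. It contains $\CW$, hence $\scrB(\CH)$. Therefore
\emph{every $X\in\scrB(\CH,C)$ is a union of members of $\scrP$}.

Claim iv) follows at once. Distinct cells are disjoint, so they use disjoint
non-empty subfamilies of $\scrP$, which gives i) and v). If $X=Q_1\cup\dots\cup Q_t$
with $Q_j\in\scrP$, every irreducible component of $\overline X$ is one of the
$\overline{Q_j}$, which gives ii). If $X$ is finite, the $Q_j$ are points, which
gives iii).
\end{proof}

\begin{remark}
Some form of B\'ezout's Inequality is part of the theorem itself. If $C$ is an
irreducible curve and $\CH=\{W\}$ for a variety $W\not\supseteq C$, Claim ii) yields
$\sharp(C\cap W)\le\deg(C)\deg(W)$.
\end{remark}

\subsection{The optimal degree bound}\label{optimal:subsec}

For integers $d,r\ge0$ put $\Phi_d(r):=\sum_{k=0}^d\binom rk$. This number is
non-decreasing in $d$ and in $r$, and it is at most $(1+r)^d$. It appears when the
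generators are removed one at a time. The recursion below is the familiar one for
hyperplane arrangements; for hypersurfaces, compare \cite{JS} and \cite{BP}.

\begin{proposition}\label{optimal:prop}
Lemma \ref{key:lemma} holds with $\Phi_d(R)$ in place of $(1+R)^d$. Consequently,
Theorem \ref{main:thm} holds with $M=\dlci(C)\,\Phi_{\dim(C)}(\grad(\CH))$.
\end{proposition}

\begin{proof}
We use induction on $\sharp(\CW)$, the case $\CW=\emptyset$ being trivial. Choose
$W\in\CW$ and put $\CW':=\CW\setminus\{W\}$ and $r:=R-\deg(W)$. If $W$ contains $P$
or is disjoint from it, apply the induction hypothesis to $\CW'$ and $P$.

Otherwise $d\ge1$. As before, $P\setminus W$ is a piece with closure $\overline P$,
and $P\cap W$ is a union of pieces of dimension at most $d-1$ and total degree at
most $\deg(P)(R-r)$. Decompose all these pieces with respect to $\CW'$. The
resulting pieces are $\CW$-uniform, and their total degree is at most $\deg(P)$
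times
$$\Phi_d(r)+(R-r)\Phi_{d-1}(r)\le\Phi_d(r)+\sum_{j=r}^{R-1}\Phi_{d-1}(j)=\Phi_d(R),$$
by Pascal's rule. The deduction of Theorem \ref{main:thm} is unchanged.
\end{proof}

\begin{example}[{\bf Equality}]
Let $d,D\ge1$ and $R\ge0$. Take $S\subseteq K$ with $\sharp(S)=D$ and hyperplanes
$L_1,\dots,L_R\subseteq\A^d$ in general position. Put $C:=\A^d\times S$ and
$\CH:=\{L_i\times\A^1: 1\le i\le R\}$. The affine subspaces
$(\bigcap_{i\in I}L_i)\times\{a\}$, with $\sharp(I)\le d$ and $a\in S$, are distinct
irreducible components of closed definable sets. Thus
$$D\,\Phi_d(R)\le\deg_z(\scrB(\CH,C))\le\dlci(C)\,\Phi_d(\grad(\CH)).$$
Now $\dlci(C)\le D$, $\grad(\CH)\le R$, and $\Phi_d$ is strictly increasing. So all
these inequalities are equalities, and the improved Claim ii) is attained for every
such triple $(d,D,R)$.
\end{example}

\section{VC-dimension and correct test sequences}\label{VC:sec}

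\subsection{VC-dimension of constructible classifiers}

Let $V\subseteq\A^N\times\A^n$ and $\emptyset\ne\Omega\subseteq\A^N$ be
constructible. Let $\scrH(V,\Omega)$ consist of the characteristic functions of the
sets $\{x\in\A^n:(a,x)\in V\}$, $a\in\Omega$. The \emph{growth function} $G(m)$ is
the largest number of distinct restrictions of these functions to a set of $m$
points. The \emph{VC-dimension} is the supremum of the $m$ with $G(m)=2^m$. Write
$$D:=\dlci(\Omega),\qquad d:=\dim(\Omega),\qquad g:=\grad(\{V\}).$$
As in \cite{GJ} and \cite{PS25}, we count restrictions as cells in the space of
parameters. The first inequality in \eqref{VC:eqn} is Corollary 1.2 of \cite{PS25}.

\begin{corollary}\label{VC:cor}
We have $G(m)\le D\,\Phi_d(mg)\le D(1+mg)^d$. The VC-dimension $s$ of
$\scrH(V,\Omega)$ is finite and, if $s\ge1$,
\begin{equation}\label{VC:eqn}
\frac{s-\log_2D}{\log_2s+1+\log_2g}\le d,\qquad\qquad
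s\le2\log_2D+2d\log_2(3g).
\end{equation}
\end{corollary}

\begin{proof}
For $T\subseteq\A^N\times\A^n$ and $x\in\A^n$ put $T_x:=\{a:(a,x)\in T\}$. Choose
$\CW$ for $\{V\}$ as in \eqref{generators:eqn}. Then $V_x$ is a Boolean combination
of the varieties $W_x$, $W\in\CW$, and $\deg(W_x)\le\deg(W)$ by B\'ezout's
Inequality applied to $W$ and $\A^N\times\{x\}$. So
$\CH:=\{V_{x_1},\dots,V_{x_m}\}$ has $\grad(\CH)\le mg$. Two parameters give the
same restriction to $\{x_1,\dots,x_m\}$ exactly when they lie in the same
$\CH$-cell of $\Omega$. Proposition \ref{optimal:prop} now bounds $G(m)$.

Suppose $G(m)=2^m$ with $m\ge1$. Then $V$ is neither empty nor the whole space, so
$g\ge1$. Hence $2^m\le D(2mg)^d$, and also
$$2^m\le D\,\Phi_d(mg)\le D(3g)^d\Bigl(1+\frac1{3g}\Bigr)^{mg}
\le D(3g)^de^{m/3}\le D(3g)^d\,2^{m/2}.$$
The latter shows that $s$ is finite. Take $m=s$ and logarithms in both estimates.
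\end{proof}

\subsection{Correct test sequences in evasive varieties}

Let now $\Omega$ be a non-empty constructible subset of the space of polynomials in
$K[X_1,\dots,X_n]$ of some bounded degree. Let $V\subseteq\A^n$ be an irreducible
variety of positive dimension which is \emph{evasive} for $\Omega$: no non-zero
$f\in\Omega$ vanishes identically on $V$. Let $\mu$ be a probability measure on a
$\sigma$-algebra $\scrB$ containing the closed subsets of $V$, such that proper
closed subsets have measure zero. A point $(x_1,\dots,x_L)\in V^L$ is a
\emph{correct test sequence} if no non-zero $f\in\Omega$ vanishes at all the $x_i$.
We denote the set of these sequences by $CTS(\Omega,V,L)$.

Theorem 1.3 of \cite{PS25} bounds the probability of this set from below by
$1-1/(\dlci(\Omega)e^{\dim(\Omega)})$, under a hypothesis that implies
$L>64\dim(\Omega)$. That statement presupposes that the set is measurable. The usual
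dimension count for test sequences (cf. \cite{HS}) gives more, and needs neither
degrees nor the Vapnik--Chervonenkis Theorem.

\begin{theorem}\label{CTS:thm}
If $L>\dim(\Omega)$, every $E\in\scrB^{\otimes L}$ disjoint from $CTS(\Omega,V,L)$
has $\mu^{\otimes L}(E)=0$. Thus $CTS(\Omega,V,L)$ always has outer probability $1$,
and it has probability $1$ whenever it is measurable.
\end{theorem}

\begin{proof}
For a constructible $\Gamma\subseteq\Omega\setminus\{0\}$, let
$B_L(\Gamma)\subseteq V^L$ be the set of sequences at all of whose points some
$f\in\Gamma$ vanishes. Put $\dim(\emptyset)=-1$. We show by induction on $L$ that,
if $\dim(\Gamma)<L$, every measurable $E\subseteq B_L(\Gamma)$ has measure zero. The
theorem is the case $\Gamma=\Omega\setminus\{0\}$.

If $\Gamma$ is empty, so is $B_L(\Gamma)$; this covers $L=0$. Otherwise, decompose
$\Gamma$ into pieces and choose a polynomial $f_j$ in each. By evasiveness, almost
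every $x\in V$ is a zero of none of the $f_j$. For such an $x$, the set
$\Gamma_x:=\{f\in\Gamma:f(x)=0\}$ meets each piece in a proper closed subset, so
$\dim(\Gamma_x)<L-1$. The section $\{y\in V^{L-1}:(x,y)\in E\}$ is measurable and
contained in $B_{L-1}(\Gamma_x)$, so it has measure zero by induction. Fubini's
Theorem gives $\mu^{\otimes L}(E)=0$.
\end{proof}

\end{document}
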